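\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nb}{\bar n}
\DeclareMathOperator{\conv}{conv}

\title{On Minimum-time Paths of Bounded Curvature\\ in Fine Periodic Terrains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study a particle whose speed and minimum turning radius are doubly periodic functions of its position in the plane. We ask what its minimum-time paths look like over long distances when the turning radii are of an order $R$ that is large compared with the period. We impose an explicit condition on the travel times along straight lines, and a finiteness condition that is automatic for polygonal regions. For every large $R$, the limit shape of the reachable set is then exactly a polygon. Moreover, the heading of every minimum-time path is within $O(R^{-1/2})$ of a fixed finite set, except along a length $O(R)$. The first condition is also necessary for this property of the headings. Under a further nondegeneracy condition, every minimum-time path stays within distance $O(R)$ of a polygonal line with at most three edges. All three conditions hold for almost every periodic triangulated terrain. They also hold for some analytic speeds, for which the limit shape is strictly convex when the turning radius is small. For the chessboard, the first condition holds exactly when the ratio of the two speeds exceeds an explicit constant close to $1.0622$.
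\end{abstract}

\section{Introduction}

\subsection{Background}

Dubins \cite{Dub} proved that a shortest planar path of bounded curvature between two configurations has at most three pieces, each a segment or a circular arc. Sanfelice, Yong and Frazzoli \cite{SYF} let the speed and the minimum turning radius vary from one polygonal region to another. They obtained necessary conditions for minimum time, among them a version of Snell's law. These conditions describe one boundary crossing at a time. They leave open the overall shape of a path that crosses a great many small regions, such as the tiles of a repeating pattern.

For a particle that can turn instantly, this is a classical subject. The travel time through a periodic medium differs from a norm of the displacement by a bounded amount \cite{Bur}. The unit ball of this norm is called the effective front, or limit shape. For a smooth speed in the plane the front is strictly convex \cite{Ban90,Ban94}, and minimizing paths stay within a bounded distance of straight lines \cite{Hed}. In dimension three, Hedlund \cite{Hed} built a medium with disjoint fast tubes whose front is an octahedron; see also \cite{Ban90}. His construction was extended to all centrally symmetric polytopes with vertices in rational directions in \cite{BB,Jotz,JTY1}.

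In the plane, fast tubes of different directions must intersect, and polygonal fronts are known for special nonsmooth media. Jing, Tran and Yu \cite{JTY2} construct speeds of regularity below $C^2$ with a prescribed rational polygon as front. Amar, Crasta and Malusa \cite{ACM} show that the front of the chessboard is a polygon when the speed ratio is at least $\sqrt{3/2}$. Square inclusions of high contrast can give infinitely many corners \cite{SSZ}. Paths that tack between two headings are also familiar when the speed is a prescribed function of the heading \cite{DS}, a model studied with a curvature bound in \cite{DM}. We know of no earlier study of the effective front for the model of \cite{SYF}.

\subsection{Contributions}

We show that a large turning radius produces polygonal fronts in typical polygonal terrains, with no need for high contrast or special design. Let the period be $1$ and let the turning radii lie in $[R,\Lambda R]$, with $\Lambda$ fixed. Conditions (A1)--(A3) of Section~\ref{sec:problem} involve only the speed. For all large $R$ we prove the following.
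\begin{itemize}
\item Under (A1) and (A2), the front is a polygon. The directions of its vertices belong to a finite set $K$ that does not depend on the turning radii (Theorem~\ref{thm:polygon}).
\item Under (A1) and (A2), the heading of a minimum-time path is within $O(R^{-1/2})$ of $K$ except along a length $O(R)$, however long the path is (Theorem~\ref{thm:headings}). This fails whenever (A1) fails (Proposition~\ref{prop:necessary}).
\item If (A3) also holds, then every minimum-time path is within $O(R)$ of a polygonal line with at most three edges, which use at most two directions (Theorem~\ref{thm:three}). This is a large-scale counterpart of Dubins' theorem.
\end{itemize}
The three conditions hold for almost every choice of vertices and speeds in a periodic simplicial triangulation (Theorem~\ref{thm:generic}). They also hold for some analytic speeds. For these, increasing the turning radius changes a strictly convex front into a polygon (Proposition~\ref{prop:smooth}).

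The picture resembles Hedlund's. The role of his tubes is played by the fastest closed straight lines of the torus, which are disjoint in the three-dimensional space of positions and headings. Here, however, their advantage may be arbitrarily small. They also need not be optimal, since a path may gain time by weaving about them. We therefore have to exclude a slow sideways drift without knowing the optimal motion. Two standard tools are borrowed: the halving argument of Burago \cite{Bur}, and the subtraction of a linear function from the cost, as in Mather \cite{Mat}.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:results} proves the results on fronts and paths. Section~\ref{sec:terrains} verifies the conditions for three classes of terrains.

\subsection{Notation}

The inner product and Euclidean norm are $\ip{\cdot}{\cdot}$ and $|\cdot|$. The vector $z^\perp$ is $z$ rotated by $\pi/2$ counterclockwise. A unit vector $e$ is \emph{rational} if some positive multiple of it lies in $\Z^2$, and $k_e$ is then the shortest such multiple. Relative to $e$, the \emph{level} of a point $z$ is $\ip{z}{e^\perp}$, and the \emph{advance} from $z$ to $z'$ is $\ip{z'-z}{e}$. A $\Z^2$-periodic function $n$ has mean $\nb$ and Fourier coefficients $\hat n(w)=\int_{[0,1]^2}n(z)\exp(-2\pi\ii\ip{w}{z})\,dz$, $w\in\Z^2$. The convex hull of $S$ is $\conv S$.

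\section{Problem Statement and Solution Approach}\label{sec:problem}

As in \cite{SYF}, the position $z\in\R^2$ and the orientation $\theta$ obey
\[
\dot z=v(z)(\sin\theta,\cos\theta),\qquad |\dot\theta|\le v(z)/r(z).
\]
We call $n=1/v$ the \emph{terrain}. Throughout, $n$ is $\Z^2$-periodic, lower semicontinuous and continuous almost everywhere, with $0<n_-\le n\le n_+$. The turning radius $r$ is a $\Z^2$-periodic Borel function with
\[
0<R\le r\le\Lambda R .
\]
A terrain is \emph{polygonal} if $n$ is constant on each face of a periodic, locally finite, straight-line subdivision of the plane. Edges and vertices are given the highest adjacent speed, as is usual for weighted regions (cf.\ \cite{MP}).

A \emph{path} is a unit-speed curve $\X:[0,L]\to\R^2$ with Lipschitz heading $\X'$ and $|\X''|\le 1/r(\X)$ almost everywhere. Its length, displacement and travel time are
\[
L(\X)=L,\qquad \Delta\X=\X(L)-\X(0),\qquad T(\X)=\int_0^L n(\X(s))\,ds .
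\]
A \emph{configuration} $\xi$ is a position together with a heading. We write $T(\xi,\xi')$ for the infimum of the travel times from $\xi$ to $\xi'$. A path from $\xi$ to $\xi'$ is \emph{$\delta$-optimal} if $T(\X)\le T(\xi,\xi')+\delta R$. Our results apply to all such paths for a fixed $\delta>0$, so we need no assumption on the existence of minimizers or on their boundary crossings.

\begin{problem}\label{prob}
Given $n$ and $\Lambda$, describe the reachable sets and the minimum-time paths for large $R$, with errors that do not depend on the distance traveled.
\end{problem}

By scaling, this is the same as fixing the turning radii and making the period small. The letters $C,c$ denote positive constants that depend only on $n$ and $\Lambda$ and may change from line to line. ``For large $R$'' means for all $r$ as above with $R\ge R_0$, where $R_0$ depends on $n$, $\Lambda$ and any parameters already fixed.

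Our conditions are stated in terms of straight lines. For rational $e$, let
\[
f_e(y)=\int_0^1 n(ye^\perp+tk_e)\,dt,\qquad m_e=\min_y f_e(y).
\]
The \emph{profile} $f_e$ is the X-ray transform of $n$ on the torus (see \cite{Ilm}). It has period $1/|k_e|$ and mean $\nb$, and it is lower semicontinuous by Fatou's lemma. Thus $m_e=m_{-e}\le\nb$. Let $W_\infty$ be the closed convex hull of the points $e/m_e$. Its polar set is
\[
P_\infty=\{p\in\R^2:\ \ip{p}{e}\le m_e\text{ for all rational }e\},
\]
and $|p|\le\nb$ for all $p\in P_\infty$.

\begin{assumption}
The following conditions are imposed where indicated.
\begin{itemize}
\item[(A1)] For every unit vector $u$ there is a rational $e$ with $m_e<\nb\ip{u}{e}$.
\item[(A2)] For every rational $e$, the set $\{f_e=m_e\}$ has finitely many connected components modulo the period $1/|k_e|$.
\item[(A3)] Every point $e/m_e$ on the boundary of $W_\infty$ is an extreme point of $W_\infty$.
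\end{itemize}
\end{assumption}

Condition (A1) says that, in each direction, some rational straight line makes progress at a rate above $1/\nb$. Equivalently, $|p|<\nb$ on $P_\infty$, or again, the closed disc of radius $1/\nb$ lies in the interior of $W_\infty$. Condition (A2) holds for every polygonal terrain, since the profiles are then piecewise affine.

The approach rests on the length scale
\[
\ell=\sqrt R ,
\]
over which the particle can move sideways by about one period while its heading hardly changes. For $p\in P_\infty$, define the \emph{reduced time}
\[
A_p(\X)=T(\X)-\ip{p}{\Delta\X}.
\]
It is additive under concatenation and invariant under translation by $\Z^2$, and $|A_p(\X)|\le 2n_+L(\X)$. We show that a move from one family of fastest lines to another has reduced time at least $c\ell$. For suitable $p$, a stay near one family, however long, recovers only a small fraction of this amount. The reason is that the stay can be closed up cheaply into a periodic path.

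\section{Properties of Optimal Paths}\label{sec:results}

\subsection{The effective norm and averaging along paths}

\begin{lemma}\label{lem:norm}
There is a norm $\|\cdot\|_r$, with $n_-|z|\le\|z\|_r\le n_+|z|$, such that
\[
\bigl|T(\xi,\xi')-\|z'-z\|_r\bigr|\le C(1+R)
\]
for all configurations $\xi,\xi'$ with positions $z,z'$.
\end{lemma}

\begin{proof}
Write $E$ for quantities of the form $C(1+R)$. Dubins paths of radius $\Lambda R$ give $T(\xi,\xi')\le n_+|z'-z|+E$. Let $D(w)$ be the infimum of $T$ over all paths with displacement $w$. Then $n_-|w|\le D(w)=D(-w)\le n_+|w|$. Translating a path by a lattice vector and joining its ends to $\xi$ and $\xi'$ gives
\[
D(z'-z)\le T(\xi,\xi')\le D(z'-z)+E .
\]
Hence $D(w+w')\le D(w)+D(w')+E$. By subadditivity, $\|w\|_r=\lim_{t\to\infty}D(tw)/t$ exists, is a norm, and is at most $D(w)+E$.

For the opposite bound we follow \cite{Bur}. The Hobby--Rice theorem \cite{HR} states that, given three integrable functions on an interval, one can cut the interval into at most four parts and sort these into two groups so that each function has the same integral over both groups. Apply it to $n(\X)$ and the two components of $\X'$, where $\Delta\X=2w$. Either group has total displacement $w$ and total time $T(\X)/2$. Thus $D(w)\le D(2w)/2+E$. Iteration gives $D(w)\le 2^{-j}D(2^jw)+2E$, and so $D(w)\le\|w\|_r+2E$.
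\end{proof}

The \emph{front} is $W_r=\{z:\|z\|_r\le1\}$. By Lemma~\ref{lem:norm}, it is the limit as $t\to\infty$ of the set of positions reachable within time $t$, scaled by $1/t$. Straight lines are paths, so $\|e\|_r\le m_e$ for every rational $e$.

\begin{lemma}\label{lem:K}
Suppose (A1) holds. Then the set $K$ of rational $e$ with $e/m_e\in\partial W_\infty$ is finite, and $W_\infty=\conv\{e/m_e:e\in K\}$. Moreover, $m_e<\nb$ for $e\in K$.
\end{lemma}

\begin{proof}
The uniform measure on a closed line of direction $e$ in the torus has its Fourier coefficients supported on $\Z k_e^\perp$. As $|k_e|\to\infty$, such measures therefore converge weakly to Lebesgue measure. Lower semicontinuity of $n$ gives $m_e\to\nb$. By (A1), some closed disc of radius greater than $1/\nb$ lies in the interior of $W_\infty$. This disc contains all but finitely many of the points $e/m_e$, and the three claims follow.
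\end{proof}

Under (A1), a \emph{lane} is a pair $(e,I)$, where $e\in K$ and $I$ is a connected component of the closed set $\{f_e=m_e\}\subset\R$. Since $m_e<\nb$, the set $I$ is a point or a compact interval of length less than $1$. Under (A2) there are finitely many lanes up to lattice translation.

\begin{lemma}[averaging]\label{lem:avg}
Let $R_j\to\infty$ and $p_j\in P_\infty$. Let $\X_j$ be paths of curvature at most $1/R_j$ and length $L_j$, where $L_j/\sqrt{R_j}$ has a limit in $(0,\infty)$.
\begin{itemize}
\item[a)] $\liminf A_{p_j}(\X_j)/L_j\ge0$.
\item[b)] Suppose (A1) holds and $A_{p_j}(\X_j)/L_j\to0$. After passing to a subsequence and translating by lattice vectors, there is a lane $(e,I)$ such that $\ip{p_j}{e}\to m_e$, the headings converge uniformly to $e$, and the functions $Y_j(t)=\ip{\X_j(tL_j)}{e^\perp}$ converge in $C^1[0,1]$ to a function with values in $I$.
\item[c)] Suppose (A1) holds and $(e,I)$ is a lane. If the $\X_j$ are segments of positive advance whose end levels lie in $I$ and differ by at least a fixed positive number, then $T(\X_j)/L_j\to m_e$.
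\end{itemize}
\end{lemma}

\begin{proof}
Let $\mu_j$ be the law of $\X_j(tL_j)$ modulo $\Z^2$, with $t$ uniform on $[0,1]$. The heading of $\X_j$ varies by at most $L_j/R_j\to0$. From any subsequence we can therefore extract one along which $p_j\to p$, $\mu_j\to\mu$ weakly, and the headings converge uniformly to a unit vector $e$. By lower semicontinuity,
\begin{equation}\label{eq:lsc}
\liminf A_{p_j}(\X_j)/L_j\ \ge\ \int n\,d\mu-\ip{p}{e}.
\end{equation}
For a smooth periodic $\phi$, the mean of $\ip{\nabla\phi(\X_j)}{\X_j'}$ along $\X_j$ is $O(1/L_j)$. Hence $\int\ip{\nabla\phi}{e}\,d\mu=0$, and $\hat\mu(w)=0$ unless $\ip{w}{e}=0$. If $e$ is irrational, $\mu$ is Lebesgue measure.

Let $e$ be rational. The remaining coefficients, at $w=\omega e^\perp$, are the limits of $\int_0^1\exp(-2\pi\ii\omega Y_j)\,dt$. The functions $Y_j''$ are uniformly bounded, since $|Y_j''|\le L_j^2/R_j$. If $Y_j'(0)$ is unbounded, then $\min|Y_j'|\to\infty$ along a subsequence, and an integration by parts shows that $\mu$ is again Lebesgue measure. Otherwise, after lattice translations, a subsequence of $Y_j$ converges in $C^1$ to some $Y$. Comparing Fourier coefficients shows that $\mu$ is the law of $Y(t)e^\perp+sk_e$, with $(t,s)$ uniform on $[0,1]^2$.

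The right side of \eqref{eq:lsc} is thus either
\[
\nb-\ip{p}{e}\qquad\text{or}\qquad \int_0^1\bigl(f_e(Y(t))-m_e\bigr)\,dt+\bigl(m_e-\ip{p}{e}\bigr).
\]
Both are nonnegative, which proves a). Under (A1) the first is positive. So in b) the second occurs and both of its terms vanish. Then $e/m_e$ lies on a supporting line of $W_\infty$, so $e\in K$. The continuous function $Y$ lies in the closed set $\{f_e=m_e\}$ almost everywhere, hence everywhere, and hence in one component.

In c), every limit $Y$ is a nonconstant affine function with values in $I$. Then $\mu$ is absolutely continuous, so $n$ is continuous $\mu$-almost everywhere. It follows that $\int n\,d\mu_j\to\int n\,d\mu=m_e$.
\end{proof}

We record three consequences. Fix $a,\eta>0$. Item a) and the bound $|A_p|\le2n_+L$ show that, for large $R$ and all $p\in P_\infty$,
\begin{equation}\label{eq:short}
A_p(\X)\ge-\eta\ell\qquad\text{if }L(\X)\le a\ell .
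\end{equation}
Cutting an arbitrary path into pieces of length $\ell$ and a remainder, we get, for large $R$,
\begin{equation}\label{eq:any}
A_p(\X)\ge-\eta\,(L(\X)+\ell).
\end{equation}
Neither inequality uses (A1)--(A3). Finally, assume (A1), take $e\in K$, and choose $p\in P_\infty$ with $\ip{p}{e}=m_e$. Apply \eqref{eq:any} to nearly fastest paths of displacement $te$ and let $t\to\infty$. This gives $m_e-\eta n_+/n_-\le\|e\|_r\le m_e$. Hence, uniformly in $r$,
\begin{equation}\label{eq:conv}
\|e\|_r\to m_e\quad\text{as }R\to\infty,\qquad e\in K .
\end{equation}

\subsection{The cost of changing lanes}

In this subsection (A1) and (A2) hold. Define
\[
P_r=\{p:\ \ip{p}{e}\le\|e\|_r\text{ for all }e\in K\}.
\]
By Lemma~\ref{lem:K}, $P_r\subset P_\infty$, and both sets are polygons. Fix $\gamma\in(0,n_-)$ so that, for each vertex $p$ of $P_\infty$ and each $e\in K$, the number $m_e-\ip{p}{e}$ is either zero or greater than $2\gamma$. For $p\in P_\infty$ let
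\[
K(p)=\{e\in K:\ m_e-\ip{p}{e}\le\gamma\}.
\]
A \emph{$p$-lane} is a lane with direction in $K(p)$. A configuration is \emph{$\sigma$-close} to the lane $(e,I)$ if its level is within $\sigma^2$ of $I$ and its heading makes an angle at most $\sigma/\ell$ with $e$.

\begin{lemma}[sideways shift]\label{lem:shift}
Let $0<\beta\le\ell/5$. Suppose that two configurations have headings within an angle $\beta/\ell$ of $e$, that their levels differ by at most $\beta^2$, and that the advance from the first to the second is $a\ge18\Lambda\beta\ell$. Then a path of length at most $2a$ joins them.
\end{lemma}

\begin{proof}
In the frame $(e,e^\perp)$, take the graph of the cubic $g$ with the prescribed end values and slopes. These slopes are at most $2\beta/\ell$ in absolute value. The Hermite formula gives
\[
|g'|\le\frac{3\beta^2}{2a}+\frac{4\beta}{\ell}\le1,\qquad
|g''|\le\frac{6\beta^2}{a^2}+\frac{12\beta}{a\ell}\le\frac1{\Lambda R}. \qedhere
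\]
\end{proof}

\begin{lemma}[travel away from the lanes]\label{lem:away}
For each $\sigma\in(0,1]$ there is $c_\sigma>0$ such that the following holds for each $\eta>0$, large $R$, and $p\in P_\infty$. If no interior configuration of $\X$ is $\sigma$-close to a $p$-lane, then $A_p(\X)\ge-\eta\ell$. If also $L(\X)\ge2\ell/\sigma$, then $A_p(\X)\ge c_\sigma L(\X)$.
\end{lemma}

\begin{proof}
We claim that there is $c'>0$ such that, for large $R$, every such path of length exactly $2\ell/\sigma$ has $A_p\ge c'\ell$. Otherwise Lemma~\ref{lem:avg} a), b) applies to a sequence of them. It yields a lane $(e,I)$, which is a $p_j$-lane for large $j$, and a limit $Y$ with values in $I$. Since $I$ has length less than $1$, some $t\in(0,1)$ has $|Y'(t)|<1$. For large $j$ we then have
\[
|\ip{\X_j'(tL_j)}{e^\perp}|<1/L_j=\sigma/(2\sqrt{R_j}),
\]
and $Y_j(t)$ is within $\sigma^2$ of $I$. This configuration is $\sigma$-close to the lane, a contradiction.

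Cut a general path into $q\ge0$ pieces of length $2\ell/\sigma$ and a shorter remainder. We may assume $\eta\le c'/2$. By \eqref{eq:short}, $A_p\ge(qc'-\eta)\ell$. Both claims follow, with $c_\sigma=c'\sigma/8$.
\end{proof}

\begin{lemma}[leaving a lane]\label{lem:leave}
There are $\sigma_0\in(0,1]$ and $b>0$ such that the following holds for large $R$ and $p\in P_\infty$. A path that starts $\sigma_0$-close to one lane and ends $\sigma_0$-close to another contains a subpath of length $\sigma_0\ell$ with $A_p\ge4b\ell$.
\end{lemma}

\begin{proof}
By (A2), choose $d\in(0,1/3]$ so that, for each $e\in K$, distinct components of $\{f_e=m_e\}$ are at least $3d$ apart. Put $\sigma_0=\sqrt d/2$. Let $(e,I)$ be the first lane.

The level of the path must reach distance $d$ from $I$. This is clear if the second lane also has direction $e$. Otherwise, let $\alpha\in(0,\pi/2]$ be a lower bound for the angles between elements of $K$. For large $R$, the angle between the heading and $e$ lies in $[\alpha/4,\alpha/2]$ along a subpath of length at least $R\alpha/4$. There the level changes by at least $R(\alpha/4)\sin(\alpha/4)>2$, which exceeds the length of $I$ plus $2d$.

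During the initial length $\sigma_0\ell$, the distance of the level from $I$ is at most $\sigma_0^2+\sigma_0^2+\sigma_0^2/2<d$. We may therefore take the subpath of length $\sigma_0\ell$ that ends when this distance first equals $d$.

If no $b$ worked, Lemma~\ref{lem:avg} a), b) would apply to a sequence of these subpaths with the same $e$. Their levels vary by less than $2$ while their lengths diverge, so the limiting heading is $\pm e$. Their final levels would then approach the set $\{f_e=m_e\}$. But these levels are at distance exactly $d$ from that set.
\end{proof}

The next lemma puts no restriction on the length of the path. It is here that we need $p\in P_r$ rather than $p\in P_\infty$.

\begin{lemma}[closing a path]\label{lem:close}
There is a constant $C_1$ such that the following holds for each $\sigma\in(0,1]$, large $R$, and $p\in P_r$. If $\X$ starts and ends $\sigma$-close to the same $p$-lane, then $A_p(\X)\ge-C_1\sigma\ell$.
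\end{lemma}

\begin{proof}
Let $(e,I)$ be the lane. Let $\X$ run from $\xi_0$ to $\xi_1$ with advance $a$, and let $y_0,y_1\in I$ be nearest to the levels of $\xi_0,\xi_1$. We construct a path $\mathcal Y$ from $\xi_1$ to a translate of $\xi_0$ by an element of $\Z k_e$, with advance $a'$, such that
\begin{equation}\label{eq:return}
T(\mathcal Y)\le a'\|e\|_r+C\sigma\ell ,
\end{equation}
where $C$ does not depend on $\sigma$.

If $|y_0-y_1|\le\sigma^2$, use Lemma~\ref{lem:shift} with $\beta=2\sigma$. Choose the translate so that the advance lies between $36\Lambda\sigma\ell$ and $36\Lambda\sigma\ell+|k_e|$. Then \eqref{eq:return} holds for large $R$.

If $|y_0-y_1|>\sigma^2$, use two such shifts with a segment between them. The segment goes from level $y_1$ to level $y_0$ with advance $\ell/\sigma$, so its angle with $e$ is at most $\sigma/\ell$. By Lemma~\ref{lem:avg} c) and \eqref{eq:conv}, its travel time is at most $\|e\|_r\,\ell/\sigma+\sigma\ell$ for large $R$. Again \eqref{eq:return} holds.

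The concatenation of $\X$ and $\mathcal Y$ has displacement $(a+a')e\in\Z^2$ and equal end headings, so it can be repeated indefinitely. By Lemma~\ref{lem:norm}, its travel time is at least $(a+a')\|e\|_r$. Hence $T(\X)\ge a\|e\|_r-C\sigma\ell$.

Now $0<m_e-\gamma\le\ip{p}{e}\le\|e\|_r$. It follows that $T(\X)\ge a\ip{p}{e}-C\sigma\ell$; for $a<0$ this is trivial. Since $|\Delta\X-ae|\le3$, the lemma follows for large $R$.
\end{proof}

From now on, fix $\sigma\in(0,\sigma_0]$ with $C_1\sigma\le b$, and put $B=\max\{2/\sigma,\,4b/c_\sigma\}$. Given $p$, we decompose a path as follows.
\begin{itemize}
\item A \emph{visit} is an instant at which the configuration is $\sigma$-close to a $p$-lane. The set of visits is closed. By Lemma~\ref{lem:leave}, visits to different lanes are at least $\sigma_0\ell$ apart.
\item A \emph{gap} is the subpath over the closure of a maximal interval without visits. It is \emph{long} if its length is at least $B\ell$. It is a \emph{transfer} if it joins visits to different lanes.
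\item The \emph{end gaps} are the parts before the first visit and after the last one, possibly of zero length. Deleting them and the transfers leaves finitely many \emph{stays}. A stay begins and ends with a visit, and all its visits are to one lane.
\end{itemize}
Let $N(\X)$ be the number of transfers and $G(\X)$ the total length of the long gaps.

\begin{proposition}\label{prop:main}
For large $R$, every $p\in P_r$ and every path $\X$ satisfy
\begin{equation}\label{eq:main}
A_p(\X)\ \ge\ c\,\bigl(\ell N(\X)+G(\X)\bigr)-2b\ell .
\end{equation}
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:away} with $\eta=b/2$. A transfer consists of the subpath given by Lemma~\ref{lem:leave} and two pieces without interior visits, so it has $A_p\ge3b\ell$. A stay has $A_p\ge-b\ell$ by Lemma~\ref{lem:close}. An end gap has $A_p\ge-b\ell/2$. With $N$ transfers there are $N+1$ stays, and therefore
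\begin{equation}\label{eq:N}
A_p(\X)\ge2b\ell N(\X)-2b\ell .
\end{equation}
This also holds for a path without visits. In particular, every path has $A_p\ge-2b\ell$.

A long gap of length $L$ has $A_p\ge c_\sigma L\ge c_\sigma L/2+2b\ell$. If there are $q$ long gaps, the rest of $\X$ consists of at most $q+1$ paths, each with $A_p\ge-2b\ell$. Hence $A_p(\X)\ge c_\sigma G(\X)/2-2b\ell$. Averaging this with \eqref{eq:N} gives \eqref{eq:main}.
\end{proof}

\subsection{Polygonal fronts}

\begin{theorem}[polygonal front]\label{thm:polygon}
Suppose (A1) and (A2) hold. For large $R$,
\[
W_r=\conv\{e/\|e\|_r:\ e\in K\}.
\]
In particular, $W_r$ is a polygon whose vertices have rational directions, and $W_r\to W_\infty$ as $R\to\infty$.
\end{theorem}

\begin{proof}
Let $p\in P_r$. By \eqref{eq:main}, $\ip{p}{\Delta\X}\le T(\X)+2b\ell$ for every path. Lemma~\ref{lem:norm} and homogeneity give $\ip{p}{z}\le\|z\|_r$ for all $z$. So $W_r$ is contained in the polar set of $P_r$, which is the stated convex hull. The other inclusion holds because $W_r$ is convex. The convergence follows from \eqref{eq:conv} and Lemma~\ref{lem:K}.
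\end{proof}

\subsection{Optimal families of paths}

\begin{theorem}[finitely many headings]\label{thm:headings}
Suppose (A1) and (A2) hold. For large $R$, every $1$-optimal path $\X$ has the following properties.
\begin{itemize}
\item[a)] Outside a part of length at most $CR$, the heading of $\X$ is within an angle $C/\sqrt R$ of an element of $K$.
\item[b)] $\X$ is within Hausdorff distance $CR$ of a polygonal line with at most $C$ edges, whose directions belong to $K$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:polygon}, some vertex $p$ of $P_r$ has $\ip{p}{\Delta\X}=\|\Delta\X\|_r$. Lemma~\ref{lem:norm} gives $A_p(\X)\le CR$, so \eqref{eq:main} gives
\begin{equation}\label{eq:NG}
N(\X)\le C\ell,\qquad G(\X)\le CR .
\end{equation}
Every gap therefore has length at most $CR$, and the theorem is trivial if there are no visits. Otherwise, each instant outside the long gaps is within $B\ell$ of a visit. The heading at that instant is within $(\sigma+B)/\ell$ of the direction of the visited lane. This proves a).

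Call a transfer between lanes of different directions a \emph{turn}. A turn has length at least $cR$, so it is a long gap for large $R$. By Lemma~\ref{lem:away}, there is a constant $c_2>0$ with
\begin{equation}\label{eq:turn}
A_p(\mathcal U)\ge c_2R\qquad\text{for every turn }\mathcal U .
\end{equation}
By \eqref{eq:NG} there are at most $C$ turns. Deleting them and the end gaps leaves the \emph{legs} $\X_1,\dots,\X_M$, with $M\le C$. All lanes visited by $\X_i$ have the same direction $e_i$. Let $a_i=\ip{\Delta\X_i}{e_i}$.

The level relative to $e_i$ varies by at most $CR$ along $\X_i$. Indeed, the transfers have total length at most $G+NB\ell\le CR$. There are at most $C\ell$ stays, and two visits in one stay differ in level by at most $3$. Every other point is within $CR$ of a visit.

Also, $\ip{\X_i'}{e_i}>0$ outside the long gaps, so every subpath of $\X_i$ has advance at least $-G$. Thus $a_i\ge-CR$, and $\X_i$ is within Hausdorff distance $CR$ of the segment that has the same initial point and displacement $\max\{a_i,0\}\,e_i$. Placing these $M$ segments end to end, starting from $\X(0)$, proves b).
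\end{proof}

In particular, a long optimal trip in a fixed direction outside $K$ departs from its chord by a distance proportional to its length. The path bends on the scale of the whole trip, although the medium has no interface on that scale.

\begin{proposition}[necessity of (A1)]\label{prop:necessary}
Suppose (A1) fails. Let $K$ be any finite set of unit vectors and let $C,\delta>0$. For large $R$, some $\delta$-optimal path violates item a) of Theorem~\ref{thm:headings} with these $K$ and $C$.
\end{proposition}

\begin{proof}
There is a unit vector $u$ with $p=\nb u\in P_\infty$. Choose a unit vector $u'\notin K$ with $\nb(1-\ip{u}{u'})\le\delta/(4C)$. Averaging over translates gives a segment of direction $u'$ and length $2CR$ whose travel time is at most $2CR\nb$. It has $A_p\le\delta R/2$. A faster path with the same ends has length at most $2CR\nb/n_-$. By \eqref{eq:any}, that path has $A_p\ge-\delta R/2$ for large $R$. So the segment is $\delta$-optimal, and it violates a) for large $R$.
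\end{proof}

To reduce the number of edges to three, we need to travel in a vertex direction with a loss much smaller than the cost of a turn.

\begin{lemma}\label{lem:run}
Suppose (A1) and (A2) hold, $R$ is large, and $e/\|e\|_r$ is a vertex of $W_r$. Let $\xi,\xi'$ have headings within an angle $1/\ell$ of $e$, and positions with $|z'-z-ae|\le2$ for some $a\ge R$. Then $T(\xi,\xi')\le a\|e\|_r+C\ell$.
\end{lemma}

\begin{proof}
Choose $p\in P_r$ with $\ip{p}{e}=\|e\|_r$ and $\ip{p}{\tilde e}<\|\tilde e\|_r$ for all other $\tilde e\in K$. Keep $r$ and $a$ fixed, and take $1$-optimal paths of displacement $te$, with $t\to\infty$. They have $A_p\le CR$, and so they satisfy \eqref{eq:NG}. The number and total length of their end gaps, transfers and long gaps are thus bounded independently of $t$. Deleting these leaves a subpath $\mathcal Z_t$ of a single stay, with $L(\mathcal Z_t)\to\infty$. Applying \eqref{eq:main} to the two complementary pieces gives $A_p(\mathcal Z_t)\le CR$.

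Let $\tilde e$ be the direction of this stay. Each point of $\mathcal Z_t$ is within length $B\ell$ of a visit to its lane. So there is a constant $\beta\ge2$ such that the heading of $\mathcal Z_t$ is within $\beta/\ell$ of $\tilde e$ and its level varies by at most $\beta^2-3$. Its advance $s_t$ tends to infinity, and Lemma~\ref{lem:norm} gives
\[
s_t\bigl(\|\tilde e\|_r-\ip{p}{\tilde e}\bigr)\le A_p(\mathcal Z_t)+CR\le CR .
\]
Hence $\tilde e=e$ for large $t$.

Put $\tau=18\Lambda\beta\ell+3$, so that $a-2\tau>0$ for large $R$. Cut $\mathcal Z_t$ into pieces of advance $a-2\tau$ and a remainder. The remainder has $A_p\ge-2b\ell$, and the number of pieces tends to infinity. So for large $t$ some piece has $A_p\le1$. Translate it by a lattice vector so that it starts within distance $1$ of $z+\tau e$. Lemma~\ref{lem:shift} joins $\xi$ to its start and its end to $\xi'$, by paths of length at most $2(\tau+3)$. The resulting path has $A_p\le C\ell$, which proves the lemma.
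\end{proof}

\begin{theorem}[three edges]\label{thm:three}
Suppose (A1)--(A3) hold. There is $\delta>0$ such that, for large $R$, every $\delta$-optimal path is within Hausdorff distance $CR$ of a polygonal line with at most three edges. The directions of these edges alternate between those of two adjacent vertices of $W_r$.
\end{theorem}

\begin{proof}
Let $\delta=\min\{1,c_2\}$, and keep the notation of the proof of Theorem~\ref{thm:headings}. By (A3) and \eqref{eq:conv}, for large $R$ each $e\in K$ gives a vertex of $W_r$, and each vertex of $P_r$ is within $\gamma$ of the corresponding vertex of $P_\infty$. By the choice of $\gamma$, the set $K(p)$ consists of two adjacent directions $e,e'$, and
\begin{equation}\label{eq:active}
\ip{p}{e}=\|e\|_r,\qquad\ip{p}{e'}=\|e'\|_r .
\end{equation}
The legs alternate between these directions, say with $e_1=e$. If $M\le3$ we are done, so let $M\ge4$.

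Let $a$ and $a'$ be the sums of the $a_i$ over odd and even $i$, respectively, and let $C_3$ be a large constant. Suppose first that $\min\{a,a'\}\le C_3R$. Since $M\le C$ and each $a_i\ge-CR$, all edges of one direction in the polygonal line of Theorem~\ref{thm:headings} have length $O(R)$. Dropping them leaves a single segment, and we are done.

Suppose now that $a,a'>C_3R$. We construct a faster path. Choose $M'\in\{2,3\}$ of the same parity as $M$, so that $e_{M'}=e_M$. Keep the two end gaps and the first $M'-1$ turns, and discard everything else. The discarded pieces have total displacement $ae+a'e'+O(R)$, where the error is independent of $C_3$. As $e,e'$ are linearly independent, this equals $\tilde ae+\tilde a'e'$ with $\tilde a,\tilde a'\ge2R$, provided $C_3$ is large. Put
\[
(\alpha_1,\alpha_2)=(\tilde a,\tilde a')\ \text{ if }M'=2,\qquad
(\alpha_1,\alpha_2,\alpha_3)=(\tilde a/2,\tilde a',\tilde a/2)\ \text{ if }M'=3 .
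\]
Leave the end gaps in place. Translate the kept turns by lattice vectors so that the $i$-th opening between kept pieces has displacement within $2$ of $\alpha_ie_i$. The headings on both sides of this opening are within $1/\ell$ of $e_i$. By Lemma~\ref{lem:run} and \eqref{eq:active}, it can be filled by a path with $A_p\le C\ell$. This gives a path $\tilde\X$ with the same end configurations as $\X$.

At least two turns were discarded, and each discarded leg has $A_p\ge-2b\ell$. By \eqref{eq:turn},
\[
T(\X)-T(\tilde\X)=A_p(\X)-A_p(\tilde\X)\ge2c_2R-C\ell>\delta R
\]
for large $R$. This contradicts $\delta$-optimality.
\end{proof}

The number three cannot be lowered in this statement. Let $e,e'$ be adjacent. Take both end configurations on lanes of direction $e$, with displacement $t(e+e')+O(1)$ and $t\gg R$. By the proof above, a path within time $1$ of the infimum has exactly three legs. Rebuilding it with $M'=3$ adds at most $C\sqrt R$ to its travel time. The result is a $\delta$-optimal zigzag whose three edges all have length of order $t$.

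\section{Terrains That Satisfy the Conditions}\label{sec:terrains}

Three observations are used below. First, suppose that (A1) fails at the unit vector $u$. Then
\begin{equation}\label{eq:fourier}
|\hat n(w)|\le\nb\,\frac{\ip{u}{w}^2}{|w|^2}\qquad\text{for all }w\in\Z^2\setminus\{0\}.
\end{equation}
To see this, take $e\perp w$ with $\ip{u}{e}\ge0$. The number $\hat n(w)$ is a Fourier coefficient of the nonnegative function $f_e-m_e$. The mean of this function is $\nb-m_e\le\nb(1-\ip{u}{e})\le\nb(1-\ip{u}{e}^2)$.

Second, (A1) is an open condition in the supremum norm of $n$, and so is the pair (A1), (A3). Indeed, $\nb$ and all the $m_e$ are $1$-Lipschitz functions of $n$. By the proof of Lemma~\ref{lem:K}, the disc of radius $1/\nb$ and the points $e/m_e$ with $e\notin K$ lie in a compact subset of the interior of $W_\infty$. Under (A3), the remaining points are the vertices of this polygon. Both facts persist under small perturbations.

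Third, for all but countably many constants $t$, the terrain $n+t$ has no three of the points $e/(m_e+t)$ on a line. For three distinct directions, collinearity means that the matrix with rows $(e_i,\,m_{e_i}+t)$ is singular. Its determinant is an affine function of $t$ with nonzero slope, because three points of a circle are not collinear. For such $t$, (A1) implies (A3).

\subsection{Polygonal regions}

Let $x_1,\dots,x_V$ represent the vertices of a polygonal terrain modulo $\Z^2$. For an edge leaving $x_i$ with unit direction $t$, let $[n]_t$ be the value of $n$ on its left minus the value on its right. If no edge at $x_i$ is parallel to the unit vector $u$, put
\[
g_i(u)=\sum_{t\text{ at }x_i}[n]_t\,\frac{\ip{u}{t}}{\ip{u^\perp}{t}} .
\]
The fraction is the cotangent of the angle from $u$ to $t$. Call $x_i$ \emph{isolated in direction $u$} if no edge at $x_i$ is parallel to $u$ and $x_j-x_i\notin\R u+\Z^2$ for all $j\ne i$.

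\begin{lemma}\label{lem:isolated}
Suppose that for each unit vector $u$ some vertex $x_i$ is isolated in direction $u$ and has $g_i(u)\ne0$. Then (A1) holds.
\end{lemma}

\begin{proof}
Suppose (A1) fails at $u$. After relabeling and translating, the vertex in question is $x_1=0$.

If $u$ is rational, then $m_u\ge\nb$, so $f_u$ is constant almost everywhere. Consider closed lines of direction $u$ at levels $y$ near $0$. An edge $t$ at $x_1$ meets these lines for one sign of $y$ only, at the abscissa $y\ip{u}{t}/\ip{u^\perp}{t}$. All other crossings depend affinely on $y$. So the one-sided slopes of $f_u$ at $0$ differ by $g_1(u)/|k_u|\ne0$, a contradiction.

Let $u$ be irrational. The distribution $\nabla n$ is the sum over the edges of $[n]_t\,t^\perp$ times arclength. Integrating along each edge gives
\[
-4\pi^2|w|^2\hat n(w)=\sum_{i=1}^V\exp(-2\pi\ii\ip{w}{x_i})\sum_{t\text{ at }x_i}[n]_t\frac{\ip{w}{t^\perp}}{\ip{w}{t}}
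\]
whenever no denominator vanishes. Let $\Phi(w)$ be the left side multiplied by $\ip{u}{w}$. As $|w|\to\infty$ with $0<\ip{u}{w}\le1$,
\begin{equation}\label{eq:Phi}
\Phi(w)=g_1(u)\ip{u}{w}+\sum_{i\ge2}\exp(-2\pi\ii\ip{w}{x_i})\,Q_i(w)+o(1),
\end{equation}
where the $Q_i$ are linear functions. (An edge at $x_i$ parallel to $u$ contributes $[n]_t\ip{w}{u^\perp}$ to $Q_i$.) On the other hand, \eqref{eq:fourier} gives $|\Phi(w)|\le4\pi^2\nb\,|\ip{u}{w}|^3$.

Fix $0<\varepsilon<1/(6V)$. For each $i\ge2$ there is $h_i\in\Z^2$ such that $|\ip{u}{h_i}|\le\varepsilon$ and $\zeta_i=\exp(2\pi\ii\ip{h_i}{x_i})$ satisfies $|\zeta_i-1|\ge1$. Suppose there were none. By considering $h,2h,\dots,qh$, we see that $\exp(2\pi\ii\ip{h}{x_i})$ has argument at most $\pi/(3q)$ in absolute value whenever $|\ip{u}{h}|\le\varepsilon/q$. So $\ip{u}{h}\mapsto\exp(2\pi\ii\ip{h}{x_i})$ is a continuous character of a dense subgroup of $\R$. It equals $\exp(2\pi\ii s\ip{u}{h})$ for some real $s$. Then $x_i\in su+\Z^2$, contrary to isolation.

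Define commuting operators by $D_i\Phi(w)=\zeta_i\Phi(w+h_i)-\Phi(w)$, and let $\mathcal D=\prod_{i\ge2}D_i^2$. The operator $D_i^2$ annihilates the $i$-th term of the sum in \eqref{eq:Phi}. Moreover, $D_i$ maps $\ip{u}{w}+\kappa$ to $(\zeta_i-1)(\ip{u}{w}+\kappa')$ with $|\kappa'-\kappa|\le\varepsilon$.

Let $w\to\infty$ in $\Z^2$ with $3V\varepsilon\le\ip{u}{w}\le4V\varepsilon$. The points $w'$ at which $\mathcal D\Phi(w)$ evaluates $\Phi$ satisfy $V\varepsilon\le\ip{u}{w'}\le6V\varepsilon$. Therefore
\[
|g_1(u)|\,V\varepsilon-o(1)\ \le\ |\mathcal D\Phi(w)|\ \le\ 4^V\cdot4\pi^2\nb\,(6V\varepsilon)^3 .
\]
This is impossible for small $\varepsilon$.
\end{proof}

Consider a subdivision in which no edge joins a vertex to one of its translates. We say that it is in \emph{general position} if the vectors $x_i-x_j+h$, with $i\ne j$ and $h\in\Z^2$, have irrational directions, and two of them are parallel only when they have the same pair $\{i,j\}$. This excludes the zero sets of countably many nonzero polynomials. It therefore holds for almost every position of the vertices.

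\begin{theorem}[generic polygonal terrains]\label{thm:generic}
Consider polygonal terrains on a subdivision in general position.
\begin{itemize}
\item[a)] Suppose that, at three or more of the $x_i$, exactly two edges meet and separate regions of different speeds. Then (A1) and (A2) hold.
\item[b)] Suppose that the subdivision projects to a simplicial triangulation of $\R^2/\Z^2$. Then (A1)--(A3) hold for an open set of speeds of full Lebesgue measure.
\end{itemize}
\end{theorem}

\begin{proof}
Condition (A2) is automatic. By general position, in each direction all but at most two vertices are isolated, and no two edges at a vertex are parallel.

In a), one of the three vertices is isolated in direction $u$. There, $g_i(u)$ is a nonzero jump of $n$ times the difference of two distinct cotangents. Lemma~\ref{lem:isolated} applies.

In b), regard $g_i(u)$ as a linear form in the values of $n$ on the $F$ triangles. The coefficient of a triangle is nonzero exactly when $x_i$ is one of its vertices, as it is then a difference of two distinct cotangents. Each vertex lies in at least three triangles, and two vertices share at most two. So $g_i(u)$ and $g_j(u)$ are linearly independent for $i\ne j$, wherever both are defined. Their common kernels form a smooth one-parameter family of subspaces of codimension two in $\R^F$, whose union has measure zero.

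Thus, for almost every choice of speeds and every $u$, at most one isolated vertex has $g_i(u)=0$. Since $V\ge4$, Lemma~\ref{lem:isolated} gives (A1). The third observation above and Fubini's theorem give (A3) almost everywhere. The second observation gives openness.
\end{proof}

For example, place one triangle in general position inside each period cell, and give it any speed different from that of the background. By a) and Theorem~\ref{thm:polygon}, the front is a polygon for large $R$, however small the triangle and however slight the difference in speed.

\subsection{Smooth speeds}

\begin{proposition}\label{prop:smooth}
For $1<s<3$, trigonometric polynomials that satisfy (A1)--(A3) are dense among the positive functions in the Sobolev space $H^s(\R^2/\Z^2)$. For each such terrain and constant $r$, the front $W_r$ is strictly convex when $r\le1/\max|\nabla\log n|$, and it is a polygon when $r$ is large.
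\end{proposition}

\begin{proof}
Choose $q$ with $s+1<q<4$. Given $n$ and $\varepsilon>0$, replace by $\varepsilon|w|^{-q}$ each coefficient $\hat n(w)$, $w\ne0$, whose modulus is smaller than this number. The change is $O(\varepsilon)$ in $H^s$, and hence also in the supremum norm. By Dirichlet's approximation theorem, for each $u$ there are arbitrarily large $w\in\Z^2$ with $|\ip{u}{w}|=O(1/|w|)$. Since $q<4$, these $w$ violate \eqref{eq:fourier}, so (A1) holds. By openness, it still holds after a high truncation of the Fourier series. Adding a small constant gives (A3). The profiles are trigonometric polynomials, so (A2) holds.

Geodesics of the metric $n^2|dz|^2$ have Euclidean curvature at most $\max|\nabla\log n|$. For $r$ in the stated range they are paths, so $\|\cdot\|_r$ is the stable norm of this metric. The stable norm of a smooth Riemannian two-torus is strictly convex \cite{Ban90,Ban94}. For large $r$, apply Theorem~\ref{thm:polygon}.
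\end{proof}

\subsection{The chessboard}

The chessboard is not in general position, and here (A1) depends on the contrast. Let $n$ take the values $1\pm\lambda$, with $0<\lambda<1$, on alternating squares of side $1/2$.

\begin{proposition}
The chessboard satisfies (A1) if and only if $\lambda>\lambda_*=3-21/\sqrt{50}\approx0.03015$. Equivalently, the ratio of the speeds must exceed $(1+\lambda_*)/(1-\lambda_*)\approx1.0622$.
\end{proposition}

\begin{proof}
We have $\nb=1$, and $m_e=1-\lambda$ along the axes. The other nonzero Fourier coefficients of $n$ are $-4\lambda/(\pi^2w_1w_2)$ with $w_1,w_2$ odd, up to a common sign. Let $k_e=(a,b)$ with $ab\ne0$. Then $f_e$ is continuous, and it is constant unless $a$ and $b$ are both odd. In that case
\[
f_e(y)=1\pm\frac{8\lambda}{\pi^2ab}\sum_{j=1,3,5,\dots}\frac{\cos(2\pi j|k_e|y)}{j^2},
\qquad m_e=1-\frac{\lambda}{|ab|}.
\]
Condition (A1) says that the open arcs with centers $e$ and half-widths $\arccos m_e$ cover the unit circle. Let $u_*=(2,1)/\sqrt5$, with polar angle $\varphi_*\approx26.57^\circ$. The angle $\psi$ between $u_*$ and $(a,b)$ satisfies $\sin^2\psi=(a-2b)^2/(5(a^2+b^2))$.

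Let $\lambda\le\lambda_*$. All half-widths are then below $15^\circ$. So an arc containing $u_*$ must have $a,b$ odd and positive, with $1<a/b<5$, and must satisfy
\[
\lambda>ab(1-\cos\psi)\ge\frac{(a-2b)^2\,ab}{10(a^2+b^2)} .
\]
For $(a,b)=(3,1)$, the middle term equals $\lambda_*$. If $|a-2b|\ge3$, the right side is at least $45/260$. In the remaining cases $|a-2b|=1$ and $a/b\le7/3$, so the right side is at least $21/580$. Both bounds exceed $\lambda_*$. Hence $u_*$ is not covered.

Let $\lambda>\lambda_*$. By symmetry it suffices to cover the angles in $[0,45^\circ]$. We use $\arccos(1-x)\ge\sqrt{2x}$. The arc of $(1,0)$ covers $[0,14^\circ]$, and that of $(3,1)$ covers $[11^\circ,\varphi_*]$. For odd $b\ge1$, the primitive vector $k_b=(2b-1,b)$ has polar angle $\varphi_*+\psi_b$, where $\sin\psi_b=1/(\sqrt5\,|k_b|)\ge0.98\,\psi_b$. The half-width of its arc is at least
\[
\frac{2\sqrt\lambda}{|k_b|}=\sqrt{20\lambda}\,\sin\psi_b>\frac34\,\psi_b .
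\]
Also $\psi_{b+2}/\psi_b\ge0.98\,|k_b|/(|k_b|+\sqrt{20})>1/7$, so consecutive intervals $(\psi_b/4,\,7\psi_b/4)$ overlap. Since $\psi_b\to0$ and $\varphi_*+\psi_1=45^\circ$, these arcs cover $(\varphi_*,45^\circ]$.
\end{proof}

Above this ratio, the front of the chessboard is a polygon for large $R$, and Theorem~\ref{thm:headings} applies. At or below it, Proposition~\ref{prop:necessary} shows that no finite set of headings has property a) of that theorem.

\section{Conclusion}

We have answered Problem~\ref{prob} for terrains that satisfy (A1)--(A3), a class that includes almost every periodic triangulated terrain. Once the turning radius is large compared with the period, the front is a polygon, and every minimum-time path follows at most three straight edges up to an error of the order of the turning radius. The available directions are determined by the travel times along straight lines and do not depend on how the turning radius varies from region to region.

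The threshold $R_0$ comes from a compactness argument, and we have no numerical bound for it. We have also not determined whether the front can be a polygon for large $R$ when (A1) fails, or how the front of a smooth terrain passes from strictly convex to polygonal as the turning radius grows.

\end{document}
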